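# Sharp Rates for Neural Back-door and Front-door Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Gretton (2022) proved that their neural mean embedding estimator recovers treatment effect curves at the uniform rate $n^{-1/(4\beta)}$, where $\beta$ is the exponent in an inequality between the sup norm and the $L^2$ norm on the hypothesis space. We determine the best possible exponent. When the inequality holds on the convex hull of the hypothesis space, as it does in both of their examples, a weighted correction attains $n^{-1/(2\beta)}$ at each treatment value, and $(\log n/n)^{1/(2\beta)}$ uniformly over finite-dimensional treatments. Over arbitrary treatment spaces, the optimal uniform rate is $n^{-1/(2\beta\min(\beta,2))}$. We prove matching lower bounds, and show that neither the convex hull condition nor the change of estimator can be dropped. For their network class and a design density bounded below, the exponent improves from $1/(2(d_A+d_X+2))$ to the minimax value $1/(\max(d_A,d_X)+2)$. If the density is also bounded above, the minimax exponent is $1/(d_A+2)$.

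## 1 Introduction

Back-door and front-door adjustment (Pearl, 1995) express the effect of a treatment through observable variables, even when a confounder is hidden. Both formulas average a regression function over a distribution other than the one that generated the data. For a continuous treatment, the two distributions are usually mutually singular, so accurate prediction does not by itself give an accurate causal estimate.

Xu and Gretton (2022), henceforth XG, fit the regression function with a tensor product of neural features, and then estimate means of those features. Their main theorem gives the uniform rate $n^{-1/(4\beta)}$ for the average treatment effect (ATE), and $n^{-1/(4\beta)}+n^{-1/(4\beta')}$ for the effect on the treated (ATT). The proof uses a Rademacher complexity bound of order $n^{-1/2}$ and an inequality $\|f\|_\infty\lesssim\|f\|_{L^2}^{1/\beta}$ for differences of hypotheses. The exponent $\beta'$ plays the same role in the second stage. The argument needs no model for the treatment assignment. XG leave the minimax rate open.

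We find the optimal rates under hypotheses of this kind. The table shows the ATE rates. The ATT rates add the same expression with $\beta'$ in place of $\beta$.

| Inequality holds on | One treatment value | Uniform, finite-dimensional treatment | Uniform, arbitrary treatment |
|---|---|---|---|
| the class | $n^{-1/(4\beta)}$ | $n^{-1/(4\beta)}$ | $n^{-1/(4\beta)}$ |
| its convex hull | $n^{-1/(2\beta)}$ | $(\log n/n)^{1/(2\beta)}$ if $\beta>1$ | $n^{-1/(2\beta\min(\beta,2))}$ |

The upper bound in the first row is XG's. We prove the upper bounds in the second row and all the lower bounds. The upper bounds also cover front-door adjustment.

For XG's networks, the product structure gives a further gain. Consider a scalar treatment, 25 covariates, and a density bounded below on the unit cube. Their rate is $n^{-1/56}$. Ours is $(\log n/n)^{1/27}$, and it becomes $(\log n/n)^{1/3}$ if the density is also bounded above.

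Section 2 sets up the problem and Section 3 defines the estimators. Section 4 states the results, and Section 5 compares them with earlier work. All proofs are in Appendix A.

## 2 Problem Setting

We observe $n\ge2$ independent copies of $(A,X,Y)$, scaled so that $|Y|\le1$. Here $A\in\mathcal A$ is the treatment, and $X\in\mathcal X$ is either a back-door or a front-door variable. Let $P$ be the law of $Z=(A,X)$, with marginals $P_A,P_X$. Fix versions of $g(a,x)=\mathbb E[Y\mid A=a,X=x]$ and of the conditional law $\nu_a$ of $X$ given $A=a$.

We write $\Lambda f=\int f\,d\Lambda$ and $\|\Lambda\|_{\mathcal G}=\sup_{f\in\mathcal G}|\Lambda f|$. The $L^2(P)$ norm is $\|f\|_P$, and the Euclidean norm is $\|u\|$. The set $\operatorname{absconv}\mathcal G$ consists of the finite sums $\sum c_jf_j$ with $f_j\in\mathcal G$ and $\sum|c_j|\le1$. Suprema and selected minimizers are assumed measurable.

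**Causal Parameters.** By the identification formulas of Pearl (1995), as stated in Section 2 of XG, each parameter has the form $\theta=Lg$ with $L=\mu\otimes\nu$:

| Parameter | $\mu$ | $\nu$ |
|---|---|---|
| back-door $\theta_{\rm ATE}(a)$ | $\delta_a$ | $P_X$ |
| back-door $\theta_{\rm ATT}(a;a')$ | $\delta_a$ | $\nu_{a'}$ |
| front-door $\theta_{\rm ATE}(a)$ | $P_A$ | $\nu_a$ |
| front-door $\theta_{\rm ATT}(a;a')$ | $\delta_{a'}$ | $\nu_a$ |

We write $\|\hat\theta-\theta\|_\infty$ for the supremum of the error over the treatment arguments.

**Hypothesis Spaces.** Let $B\ge1$. Call a class $\mathcal G$ of $[-1,1]$-valued functions *$B$-regular* if, for every $m$ and all points $z_1,\dots,z_m$, not necessarily distinct,

$$\mathbb E\sup_{h\in\mathcal G}\Big|\sum_{i=1}^m\sigma_ih(z_i)\Big|\le B\sqrt m .$$

The $\sigma_i$ are independent uniform signs. This property passes to $\operatorname{absconv}\mathcal G$.

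**Assumption 1.** There are known $B$-regular classes $\mathcal H$ on $\mathcal A\times\mathcal X$, $\mathcal H'$ and $\Phi_A$ on $\mathcal A$, and $\Phi_X$ on $\mathcal X$, such that:

1. $0$ and $g$ belong to $\mathcal H$.
2. For all $h\in\mathcal H$ and all $a,x$, we have $h(a,\cdot)\in\operatorname{absconv}\Phi_X$ and $h(\cdot,x)\in\operatorname{absconv}\Phi_A$.
3. $\mathcal H'$ contains $0$ and the function $a\mapsto\nu_a\psi$ for every $\psi\in\Phi_X$.

The main example is the class of XG,

$$\mathcal H=\Big\{\sum_{j\le d_1,\;k\le d_2}w_{jk}\phi_j(a)\psi_k(x):\ \|w\|_1\le1,\ \phi_j\in\Phi_A,\ \psi_k\in\Phi_X\Big\}.\tag{1}$$

Each feature is a norm-bounded ReLU network followed by $\operatorname{ramp}(y)=\min(1,\max(0,y))$. The Rademacher bounds in their Appendix A.2 hold for every sample. On bounded input sets, they give $B$-regularity with $B$ independent of $d_1$ and $d_2$.

Item 3 is their second-stage realizability condition. They state it for the fitted features. Those features are random, so we impose it on all of $\Phi_X$. For the back-door ATE, every condition and every error term involving $\mathcal H'$ can be omitted throughout.

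## 3 Algorithms

Both stages use the same convex program. Fix $t\ge1$. Given a class $\mathcal G$, points $W_1,\dots,W_n$ and a finite signed measure $\Lambda$, the *balancing weights* minimize

$$J(u)=\Big\|\Lambda-\sum_{i=1}^nu_i\delta_{W_i}\Big\|_{\operatorname{conv}(\mathcal G-\mathcal G)}+\sqrt t\,\|u\|\qquad(u\in\mathbb R^n).\tag{2}$$

**Mean embedding.** If $\mu$ is a point mass, put $\hat\mu=\mu$. Replace $P_A$ and $P_X$, where they occur, by their empirical versions. If $\nu=\nu_b$, compute the balancing weights $v$ for $(\mathcal H',(A_i),\delta_b)$ and put $\hat\nu=\sum_iv_i\delta_{X_i}$. Set $\hat L=\hat\mu\otimes\hat\nu$.

**Correction.** Let $\hat g$ be any element of $\mathcal H$, for example the fitted network. Compute the balancing weights $u$ for $(\mathcal H,(Z_i),\hat L)$ and return

$$\hat\theta=\hat L\hat g+\sum_{i=1}^nu_i\big(Y_i-\hat g(Z_i)\big).\tag{3}$$

For the class (1), the first term is a neural mean embedding estimate. The second is an augmented minimax linear correction in the sense of Hirshberg and Wager (2021). Estimator (3) uses no sample splitting and no knowledge of $P$, $\beta$ or $\beta'$.

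**Whole curves.** Define

$$\rho(a,b)=\max\Big\{\sup_{h\in\mathcal H,\,x}|h(a,x)-h(b,x)|,\ \sup_{f\in\mathcal H'}|f(a)-f(b)|\Big\}.$$

Call the treatment *finite-dimensional* if, for a fixed $D$, the space $(\mathcal A,\rho)$ has a $1/n$-net with at most $n^D$ points. This holds for uniformly Lipschitz classes on bounded Euclidean sets. In this case we compute (3) on the net, and replace each treatment argument by its nearest net point. For arbitrary treatment spaces we use a projection onto the hypothesis space, given in Lemma 4.

## 4 Theoretical Analysis

We first control the weights, then the embedding, and then the causal estimator. For a class $\mathcal G$, a design law $Q$ and a probability measure $\Lambda$, define the modulus of continuity

$$\omega_{\mathcal G,Q}(\Lambda,\varepsilon)=\sup\{\Lambda f:\ f\in\operatorname{conv}(\mathcal G-\mathcal G),\ \|f\|_Q\le\varepsilon\}.$$

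By scaling $f$, multiplying $\varepsilon$ by $k\ge1$ multiplies the modulus by at most $k$. In Lemmas 1 and 2 and Proposition 1, the constant $C$ depends only on $B$.

**Error of the weights.** The first lemma bounds the optimal value of (2) by the population modulus. The measure $\Lambda$ need not have a density with respect to $Q$.

**Lemma 1.** *Let $\mathcal G$ be $B$-regular, let $W_1,\dots,W_n$ be independent with law $Q$, and let $\tau\ge1$. With probability at least $1-2e^{-\tau}$, some $u^\circ\in\mathbb R^n$ satisfies*

$$\Big\|\Lambda-\sum_iu_i^\circ\delta_{W_i}\Big\|_{\operatorname{conv}(\mathcal G-\mathcal G)}+\sqrt\tau\,\|u^\circ\|\le C\,\omega_{\mathcal G,Q}\big(\Lambda,\sqrt{\tau/n}\big).$$

**Error of the embedding.** One set of weights estimates the conditional means of all features at once.

**Lemma 2.** *Let $(W_i,V_i)$ be i.i.d. with $W_i\sim Q$. Let $\mathcal G\ni0$ and $\Phi$ be $B$-regular, and suppose that $f_\psi=\mathbb E[\psi(V)\mid W=\cdot\,]$ belongs to $\mathcal G$ for every $\psi\in\Phi$. For a point $b$, let $v$ be the balancing weights for $(\mathcal G,(W_i),\delta_b)$, and put $\tilde f_\psi(b)=\sum_iv_i\psi(V_i)$. For every $\lambda\ge1$, with probability at least $1-3e^{-\lambda t}$,*

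$$\sup_{\psi\in\Phi}|\tilde f_\psi(b)-f_\psi(b)|\le C\lambda\,\omega_{\mathcal G,Q}\big(\delta_b,\sqrt{t/n}\big).$$

**Error of the causal estimator.** Put $\omega(\varepsilon)=\omega_{\mathcal H,P}(L,\varepsilon)$. Put $\omega'(\varepsilon)=\omega_{\mathcal H',P_A}(\delta_b,\varepsilon)$ if $\nu=\nu_b$, and $\omega'=0$ if $\nu=P_X$.

**Proposition 1.** *Let Assumption 1 hold, and let $\varepsilon=\sqrt{t/n}$. For each of the four parameters and every $\lambda\ge1$, with probability at least $1-7e^{-\lambda t}$,*

$$|\hat\theta-\theta|\le C\lambda^{3/2}\big(\omega(\varepsilon)+\omega'(\varepsilon)+\varepsilon\big).$$

XG's argument evaluates a modulus at the prediction error $n^{-1/4}$. Proposition 1 evaluates it at $n^{-1/2}$, which doubles the exponent. To state this, we use their inequality in two forms.

**Assumption 2.** For some $K>0$ and $\beta,\beta'\ge1$,

$$\|f\|_\infty\le K\|f\|_P^{1/\beta}\quad(f\in\mathcal H-\mathcal H),\qquad \|f\|_\infty\le K\|f\|_{P_A}^{1/\beta'}\quad(f\in\mathcal H'-\mathcal H').$$

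**Assumption 3.** The same inequalities hold on $\operatorname{conv}(\mathcal H-\mathcal H)$ and $\operatorname{conv}(\mathcal H'-\mathcal H')$.

Assumption 2 is XG's. They verify it for finite designs with full support, and for Lipschitz classes with a density bounded below. Both verifications give Assumption 3 with the same exponents, because convex combinations preserve boundedness and the Lipschitz constant. The two assumptions coincide for convex classes, such as (1) with the number of features left unrestricted.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $\delta\in(0,1)$. For each of the four parameters, each bound below holds with probability at least $1-\delta$. The constant $C$ depends only on $B,K,\beta,\beta',\delta$ and, in (ii), on $D$.*

*(i) At any fixed treatment arguments, estimator (3) with $t=\log(7/\delta)$ satisfies*

$$|\hat\theta-\theta|\le C\big(n^{-1/(2\beta)}+n^{-1/(2\beta')}\big).$$

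*(ii) If the treatment is finite-dimensional, the net estimator with $t=2D\log n+\log(7/\delta)$ satisfies*

$$\|\hat\theta-\theta\|_\infty\le C\big((\log n/n)^{1/(2\beta)}+(\log n/n)^{1/(2\beta')}\big).$$

*(iii) For an arbitrary treatment space, there is an estimator satisfying*

$$\|\hat\theta-\theta\|_\infty\le C\big(n^{-1/(2\beta\min(\beta,2))}+n^{-1/(2\beta'\min(\beta',2))}\big).$$

These bounds depend on the hypothesis spaces only through the listed constants. The next theorem shows that their rates are optimal among bounds of this kind.

**Theorem 2.** *Fix $\beta,\beta'\ge1$. There is $c>0$ with the following property. For each large $n$ and each item below, there are hypothesis spaces and a family of distributions satisfying Assumption 1 with $B=3$ and the named assumption with $K=2$. For any estimator of the stated kind, the back-door ATE error is at least the stated amount with probability at least $1/12$, under some member of the family.*

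*(i) Assumption 3, any estimator, one treatment value: $c\,n^{-1/(2\beta)}$.*

*(ii) Assumption 3, $\beta>1$, $|\mathcal A|\le n$, any estimator, uniform error: $c(\log n/n)^{1/(2\beta)}$.*

*(iii) Assumption 3, any estimator, uniform error: $c\,n^{-1/(2\beta\min(\beta,2))}$.*

*(iv) Assumption 3, the least squares plug-in estimator, one treatment value: $c\,n^{-1/(2\beta\min(\beta,2))}$.*

*(v) Assumption 2, $|\mathcal A|\le n$, any estimator, one treatment value: $c\,n^{-1/(4\beta)}$.*

*The same statements hold for the ATT, and for the ATT they also hold with $\beta'$ in place of $\beta$.*

By (iv), a better analysis of least squares cannot give Theorem 1(i) when $\beta>1$. By (v), Assumption 3 cannot be weakened to Assumption 2.

**Rates for tensor product networks.** We now turn to XG's continuous example. Assumptions 2 and 3 are not needed here.

**Theorem 3.** *Let $\mathcal A=[0,1]^{d_A}$ and $\mathcal X=[0,1]^{d_X}$, and let Assumption 1 hold with $\mathcal H$ of the form (1). Suppose that all members of $\Phi_A,\Phi_X,\mathcal H'$ are $\kappa$-Lipschitz. Suppose also that $P$ has a density $p\ge p_0>0$, which defines the laws $\nu_a$. For each of the four parameters, the net estimator satisfies (i) and (ii) with probability at least $1-\delta$.*

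*(i) With $d=\max(d_A,d_X)$,*

$$\|\hat\theta-\theta\|_\infty\le C(\log n/n)^{1/(d+2)}$$

*if $d_A\ne d_X$. If $d_A=d_X$, the bound holds with an extra factor $\log n$.*

*(ii) If also $p\le p_1$, then for every $d_X$,*

$$\|\hat\theta-\theta\|_\infty\le C(\log n/n)^{1/(d_A+2)}.$$

*The constants depend only on $B,\kappa,p_0,\delta,d_A$, and on $d_X$ in (i) or $p_1$ in (ii).*

*(iii) Conversely, take XG's networks with depth and width at least $2$, with $d_1,d_2\ge3$, and with a sufficiently large norm bound. Let $\mathcal H'$ consist of the $[-1,1]$-valued $\kappa$-Lipschitz functions of the first treatment coordinate, with $\kappa$ sufficiently large. Let $p_0=1/2$. For large $n$, every estimator has, with probability at least $1/4$ under some admissible distribution, uniform error at least*

- *$c(\log n/n)^{1/(d_A+2)}$ for the back-door ATE and ATT, even when $p\equiv1$;*
- *$c(\log n/n)^{1/(d_X+2)}$ for the ATT;*
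- *$c\,n^{-1/(d_X+2)}$ for the back-door ATE.*

For the back-door ATE and the ATT, the exponents in (i) and (ii) are therefore minimax. The logarithm is also exact in (ii), in (i) when $d_A>d_X$, and in (i) for the ATT when $d_A<d_X$. This answers XG's minimax question for their Lipschitz network class. We make no claim about the class of all Lipschitz functions, which is not $B$-regular in general.

## 5 Related Work

Singh, Xu and Gretton (2020) introduced the kernel version of the two-stage approach. Their uniform rates approach $n^{-1/4}$ under source conditions. Kim and Wang (2026) obtain minimax rates for the back-door ATE curve, in integrated error and at a point, without estimating the treatment density. They require overlap and a regression function in a reproducing kernel Hilbert space (RKHS). The doubly robust and higher-order estimators of Kennedy et al. (2017) and Bonvini and Kennedy (2022) allow other regression classes, but their bounds involve the accuracy of an estimated treatment density.

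Balancing weights and the modulus of continuity come from the theory of minimax linear estimation (Donoho, 1994). Cai and Low (2004) study nonconvex classes in white noise, where linear estimators are governed by the convex hull. The form of (3), and the comparison of fitted weights with oracle weights, follow Hirshberg and Wager (2021). Their efficiency theorem assumes a square-integrable Riesz representer, which generally does not exist here.

The closest result to Proposition 1 is that of Mou, Ding, Wainwright and Bartlett (2023). For random designs without overlap, they prove a modulus lower bound for convex symmetric classes and attain it for RKHS balls. Proposition 1 gives a modulus upper bound for every $B$-regular class. It also covers functionals that involve an unknown conditional law, as the ATT and the front-door formula do. Unlike their result, it does not adapt to the conditional noise variance. We have not found the exponent $1/(2\beta\min(\beta,2))$ or the rate of Theorem 3(i) in earlier work.

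For a network of fixed size, counting parameters gives least squares a nearly parametric prediction error, with a constant that grows with the size. Our upper bounds depend on norms and hold for any number of features.

Three proof devices are borrowed. Lemma 3(a) is Pisier's observation that equal-norm type 2 implies type 2 (see James, 1978). The double expansion in Theorem 3(i) is the sparse-grid decomposition of Smolyak (1963). The random code in Theorem 2(v) is a soft-covering argument in the style of Wyner (1975).

## 6 Conclusion

The rate $n^{-1/(4\beta)}$ is optimal under a Rademacher bound and Assumption 2 alone. Once the inequality extends to the convex hull, a weighted correction doubles the exponent for finite-dimensional treatments. For tensor product networks, the same estimator attains the minimax exponent.

Two questions remain. Theorem 3(i) leaves a logarithmic gap when $d_A=d_X$, and for the back-door ATE when $d_A<d_X$. Also, evaluating the convex objective (2) requires a maximization over networks, and we do not address its computational cost.

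## A Technical Details

### A.1 Weighted Rademacher Sums

**Lemma 3.** *Let $\mathcal G$ be $B$-regular, and fix $u\in\mathbb R^n$.*

*(a) For all points $z_i$, we have $\mathbb E\sup_{h\in\mathcal G}|\sum_i\sigma_iu_ih(z_i)|\le2B\|u\|$.*

*(b) For independent $V_i$, not necessarily identically distributed, and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*

$$\sup_{h\in\mathcal G}\Big|\sum_iu_i\big(h(V_i)-\mathbb Eh(V_i)\big)\Big|\le(4B+2)\sqrt\tau\,\|u\|.$$

*Proof.* Apply regularity to the sample in which $z_i$ appears $\lfloor ku_i^2\rfloor$ times, and divide by $\sqrt k$. As $k\to\infty$, the normalized sign sums converge jointly in law to $(u_i\gamma_i)_i$, with $\gamma_i$ independent standard normals. The map $y\mapsto\sup_h|\sum_iy_ih(z_i)|$ is continuous and nonnegative. Fatou's lemma therefore gives

$$\mathbb E\sup_h\Big|\sum_i\gamma_iu_ih(z_i)\Big|\le B\|u\|.$$

Write $\gamma_i=\sigma_i|\gamma_i|$ and apply Jensen's inequality to the $|\gamma_i|$. Since $\mathbb E|\gamma_i|\ge1/2$, this proves (a).

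In (b), symmetrization and (a) bound the mean of the supremum by $4B\|u\|$. Changing $V_i$ changes the supremum by at most $2|u_i|$. McDiarmid's inequality then adds at most $\sqrt{2\tau}\|u\|$. ∎

We also use the following consequence of Bousquet (2002). Let $Q_n$ be the empirical measure of $n$ independent draws from $Q$, and let $\Delta=\|Q_n-Q\|_{\mathcal K}$. Suppose that $|k-Qk|\le b$ and $\operatorname{Var}_Qk\le s^2$ for all $k\in\mathcal K$. Then, with probability at least $1-e^{-\tau}$,

$$\Delta\le2\mathbb E\Delta+s\sqrt{2\tau/n}+4b\tau/(3n).\tag{4}$$

### A.2 Upper Bounds

**Proof of Lemma 1.** Write $\mathcal F=\operatorname{conv}(\mathcal G-\mathcal G)$, $\varepsilon=\sqrt{\tau/n}$ and $\omega=\omega_{\mathcal G,Q}(\Lambda,\varepsilon)$. The class $\mathcal F$ is convex and symmetric, and $\mathcal F/2$ is $B$-regular. If $\omega=0$, then $\Lambda$ vanishes on $\mathcal F$ and $u^\circ=0$ works. Assume $\omega>0$.

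*Population weights.* Let $|\cdot|_{\mathcal F}$ be the gauge of $\mathcal F$ on $E=\operatorname{span}\mathcal F$. By scaling,

$$|\Lambda f|\le\omega\max\big(|f|_{\mathcal F},\|f\|_Q/\varepsilon\big)\qquad(f\in E).$$

Embed $E$ diagonally in $E\times L^2(Q)$. By the Hahn–Banach theorem, $\Lambda$ extends to a linear functional on this product that is bounded by $\omega\max(|f|_{\mathcal F},\|k\|_Q/\varepsilon)$ at $(f,k)$. Its restriction to the second factor is $k\mapsto Q(wk)$ for some $w\in L^2(Q)$. The bounds on the two restrictions read

$$\|w\|_Q\le\omega/\varepsilon,\qquad \sup_{f\in\mathcal F}|\Lambda f-Q(wf)|\le\omega .$$

Put $\bar w=w\,1\{|w|\le\omega/\varepsilon^2\}$. Then $Q|w-\bar w|\le\varepsilon^2\|w\|_Q^2/\omega\le\omega$. Since $|f|\le2$, it follows that

$$\sup_{f\in\mathcal F}|\Lambda f-Q(\bar wf)|\le3\omega.\tag{5}$$

*Sample weights.* Take $u_i^\circ=\bar w(W_i)/n$, and let $\Delta=\sup_{f\in\mathcal F}|(Q_n-Q)(\bar wf)|$. Symmetrize and apply Lemma 3(a) conditionally on the sample:

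$$\mathbb E\Delta\le8B\,\mathbb E\|u^\circ\|\le\frac{8B\omega}{\varepsilon\sqrt n}\le8B\omega.$$

Apply (4) with $s=2\omega/\varepsilon$ and $b=4\omega/\varepsilon^2$. It gives $\Delta\le(16B+9)\omega$ with probability at least $1-e^{-\tau}$.

The variables $U_i=\bar w(W_i)^2$ lie in $[0,M]$, where $M=\omega^2/\varepsilon^4$. Hence $\mathbb Ee^{U_i/M}\le\exp((e-1)\mathbb EU_i/M)$. By Markov's inequality, with probability at least $1-e^{-\tau}$,

$$\frac1n\sum_iU_i\le(e-1)\mathbb EU_1+M\tau/n\le e\,\omega^2/\varepsilon^2 .$$

This says $\tau\|u^\circ\|^2\le e\omega^2$. Together with (5) and the bound on $\Delta$, it proves the lemma. ∎

**Proof of Lemma 2.** Put $\tau=\lambda t\ge t$. By Lemma 1 and the minimality of $v$, with probability at least $1-2e^{-\tau}$,

$$J(v)\le C\sqrt\lambda\;\omega_{\mathcal G,Q}\big(\delta_b,\sqrt{t/n}\big).$$

Decompose the error as

$$\tilde f_\psi(b)-f_\psi(b)=\Big(\sum_iv_if_\psi(W_i)-f_\psi(b)\Big)+\sum_iv_i\big(\psi(V_i)-f_\psi(W_i)\big).$$

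Since $0\in\mathcal G$, the first term is at most $J(v)$ in absolute value. The weights depend only on $(W_i)$, so Lemma 3(b) applies conditionally on $(W_i)$. Outside an event of probability $e^{-\tau}$, it bounds the second term, uniformly in $\psi$, by $C\sqrt\tau\|v\|\le C\sqrt\lambda J(v)$. ∎

**Proof of Proposition 1.** Put $\tau=\lambda t$. Write $\hat L-L=\hat\mu\otimes(\hat\nu-\nu)+(\hat\mu-\mu)\otimes\nu$. Both $\hat\mu$ and $\nu$ are probability measures, so item 2 of Assumption 1 gives

$$\Delta:=\|\hat L-L\|_{\mathcal H}\le\|\hat\nu-\nu\|_{\Phi_X}+\|\hat\mu-\mu\|_{\Phi_A}.$$

Use Lemma 2 for a conditional law, and Lemma 3(b) with equal weights for an empirical marginal. Then $\Delta\le C\lambda(\omega'(\varepsilon)+\varepsilon)$ outside an event of probability $4e^{-\tau}$.

Apply Lemma 1 to the nonrandom measure $L$. Outside a further event of probability $2e^{-\tau}$, the objective for $\hat L$ satisfies

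$$J(u)\le J(u^\circ)\le2\Delta+C\sqrt\lambda\,\omega(\varepsilon).$$

Finally,

$$\hat\theta-\theta=\Big(\hat L-\sum_iu_i\delta_{Z_i}\Big)(\hat g-g)+(\hat L-L)g+\sum_iu_i\big(Y_i-g(Z_i)\big).$$

The first two terms are bounded by $J(u)$ and $\Delta$, however $\hat g$ was chosen. The weights $u$ depend only on $(Z_i)$. Conditionally on $(Z_i)$, apply Lemma 3(b) to the single function $y\mapsto y$. It bounds the last term by $C\sqrt\lambda J(u)$ outside an event of probability $e^{-\tau}$. Adding the bounds proves the claim. ∎

**Proof of Theorem 1(i) and (ii).** Assumption 3 gives $\omega(\varepsilon)\le K\varepsilon^{1/\beta}$ and $\omega'(\varepsilon)\le K\varepsilon^{1/\beta'}$. Part (i) follows from Proposition 1 with $\lambda=1$.

For (ii), take a union bound over the at most $n^{2D}$ pairs of net points. By Assumption 1, each parameter is $1$-Lipschitz for $\rho$ in each treatment argument. Moving to the net therefore costs at most $2/n$. ∎

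Part (iii) rests on the next lemma. For $\beta<2$, the pointwise rate $n^{-1/(2\beta)}$ is faster than the least squares prediction rate $n^{-1/4}$. We turn it into an $L^2$ bound and apply the sup-norm inequality a second time.

**Lemma 4.** *In the setting of Lemma 2, suppose that $\|f\|_\infty\le K\|f\|_Q^{1/\beta}$ on $\mathcal F=\operatorname{conv}(\mathcal G-\mathcal G)$. There are estimators $\hat f_\psi\in\mathcal G$ such that, with probability at least $1-\delta$,*

$$\sup_{\psi\in\Phi}\|\hat f_\psi-f_\psi\|_\infty\le Cn^{-1/(2\beta\min(\beta,2))},$$

*where $C$ depends only on $B,K,\beta,\delta$.*

*Proof.* It suffices to prove $\sup_\psi\|\hat f_\psi-f_\psi\|_Q\le Cn^{-1/(2\min(\beta,2))}$.

*The case $\beta\ge2$.* Let $\hat f_\psi$ minimize the empirical mean of $(\psi(V)-f(W))^2$ over $\mathcal G$, up to $1/n$. The excess risk equals $\|\hat f_\psi-f_\psi\|_Q^2$. It is at most $1/n$ plus twice the largest deviation between empirical and population risk over all $(\psi,f)$. By symmetrization and contraction, that deviation has mean at most $CB/\sqrt n$. Markov's inequality finishes this case.

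*The case $\beta<2$.* Compute $\tilde f_\psi$ from the first half of the sample with $t=1$. Put $e(b)=\sup_\psi|\tilde f_\psi(b)-f_\psi(b)|$. Integrating the tail bound of Lemma 2 over $\lambda$ gives $\mathbb E\,e(b)^2\le Cn^{-1/\beta}$ for every $b$.

Let $\|\cdot\|_*$ be the empirical $L^2$ norm on the second half. By independence and Markov's inequality, $\|e\|_*\le Cn^{-1/(2\beta)}$ with probability at least $1-\delta/2$. Let $\hat f_\psi$ minimize $\|f-\tilde f_\psi\|_*$ over $\mathcal G$, up to $1/n$. Then

$$\sup_\psi\|\hat f_\psi-f_\psi\|_*\le2\|e\|_*+1/n\le Cn^{-1/(2\beta)}.\tag{6}$$

It remains to pass to $\|\cdot\|_Q$. Let $r=Mn^{-1/(2\beta)}$ with $M\ge1$, and let $\mathcal F_r=\{f\in\mathcal F:\|f\|_Q\le r\}$. Members of $\mathcal F_r$ are bounded by $Kr^{1/\beta}$. Symmetrization and contraction give

$$\mathbb E\sup_{f\in\mathcal F_r}\big|\|f\|_*^2-\|f\|_Q^2\big|\le Cr^{1/\beta}n^{-1/2}\le Cr^2/M .$$

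The last step uses $r^{2-1/\beta}\sqrt n=M^{2-1/\beta}n^{(1-1/\beta)^2/2}\ge M$. For a large constant $M$, the supremum is thus at most $r^2/2$ with probability at least $1-\delta/2$.

On that event, take any $f\in\mathcal F$ with $\|f\|_Q\ge r$. The function $rf/\|f\|_Q$ lies in $\mathcal F_r$, so $\|f\|_Q\le\sqrt2\|f\|_*$. Hence $\|f\|_Q\le r+\sqrt2\|f\|_*$ on all of $\mathcal F$, and (6) completes the proof. ∎

**Proof of Theorem 1(iii).** Apply Lemma 4 twice, each time with failure probability $\delta/3$. The choice $(W,V,\mathcal G,\Phi)=(Z,Y,\mathcal H,\{y\mapsto y\})$ gives $\hat g$. The choice $(A,X,\mathcal H',\Phi_X)$ gives the $\hat f_\psi$.

For each $a$, write $\hat g(a,\cdot)=\sum_jc_j\psi_j$ with $\psi_j\in\Phi_X$ and $\sum_j|c_j|\le1$. Put $\hat\Psi(a,b)=\sum_jc_j\hat f_{\psi_j}(b)$. Then

$$\sup_{a,b}\big|\hat\Psi(a,b)-(\delta_a\otimes\nu_b)g\big|\le\|\hat g-g\|_\infty+\sup_\psi\|\hat f_\psi-f_\psi\|_\infty ,$$

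which covers both ATT parameters.

Estimate the front-door ATE by $n^{-1}\sum_i\hat\Psi(A_i,a)$. This adds an error of at most $\|n^{-1}\sum_i\delta_{A_i}-P_A\|_{\Phi_A}$. Estimate the back-door ATE by $n^{-1}\sum_i\hat g(a,X_i)$. Its error is at most $\|\hat g-g\|_\infty+\|n^{-1}\sum_i\delta_{X_i}-P_X\|_{\Phi_X}$. By Lemma 3(b), each of the two empirical terms is at most $C/\sqrt n$ with probability at least $1-\delta/3$. ∎

### A.3 Proof of Theorem 2

**Reduction to regression.** In each case we construct a finite set $\mathcal A$, a law $Q$ on it, and a $3$-regular class $\mathcal G\ni0$ bounded by $1/2$. The data are $A\sim Q$ and $Y\in\{-1,1\}$, with $\mathbb E[Y\mid A]=f(A)$ and $f\in\mathcal G$. This experiment embeds in the causal problem in two ways.

- Let $X$ be constant, $\mathcal H=\Phi_A=\mathcal G$, $\Phi_X=\{1\}$ and $\mathcal H'=\{0,1\}$. Then the back-door parameters are $\theta_{\rm ATE}(a)=\theta_{\rm ATT}(a;a')=f(a)$.
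- Let $X=Y$, $\mathcal H=\{0,(a,x)\mapsto x\}$, $\Phi_A=\{1\}$, $\Phi_X=\{x\mapsto x\}$ and $\mathcal H'=\mathcal G$. Then $\theta_{\rm ATT}(a;a')=f(a')$.

In each embedding, the other stage satisfies Assumption 3 with any exponent. It therefore suffices to prove the bounds for estimating $f$, with exponent $\beta$.

Some constructions use points of mass zero. Giving them total mass $n^{-2}$ changes the sample laws by at most $1/n$ in total variation, and at most doubles $K$. So the rates are unchanged if full support is required.

Let $\mathbb P_f$ be the law of the sample. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le2n\|f-f'\|_Q^2.\tag{7}$$

We use two standard testing bounds (Tsybakov, 2009, Chapter 2). An estimator errs by at least half the separation between hypotheses, with probability at least $1/4$ under one of them, in either of these situations:

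- (Le Cam) There are two hypotheses, possibly mixtures, at total variation distance at most $1/2$.
- (Fano) There are $N\ge4$ hypotheses, each with divergence at most $\frac14\log N$ from a common law.

**Parts (i) and (ii).** For small $\eta>0$, take $N=\lfloor\eta^{2-2\beta}\rfloor$ points of mass $\eta^{2\beta-2}$, and one further point carrying the remaining mass. Let $\mathcal G$ consist of the functions supported on the first $N$ points with $\sum_j|f(j)|\le\eta$. This class is convex.

Given $m$ sample points, let $S_j$ be the sum of the signs attached to point $j$. The Rademacher supremum is $\eta\max_j|S_j|$, whose mean is at most $\sqrt m$. For $f\in\mathcal G-\mathcal G$,

$$\|f\|_\infty^\beta\le(2\eta)^{\beta-1}\|f\|_\infty\le2^{\beta-1}\|f\|_Q .$$

Thus the assumptions hold. By (7), $\mathrm{KL}(\mathbb P_{\eta1_j},\mathbb P_0)\le2n\eta^{2\beta}$.

For (i), take $\eta=c_0n^{-1/(2\beta)}$ with $c_0$ small, and apply Pinsker's inequality and Le Cam's bound. For (ii), take $\eta=c_0(\log n/n)^{1/(2\beta)}$. For large $n$ we have $N+1\le n$ and $\log N\ge\frac12(1-1/\beta)\log n$. Fano's bound applies when $c_0$ is small.

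**Part (iii).** Put

$$k=\min(\beta,2),\qquad\eta=\tfrac1{16}n^{-1/(2k)},\qquad N=\lceil\eta^{2-2k}\rceil\le2\eta^{2-2k}.$$

Let $\mathcal A$ be the disjoint union of $\{1,\dots,N\}$ and $\{-1,1\}^N$, with $Q$ uniform on the first part. For $u\in\mathbb R^N$, define

$$h_u(j)=\eta u_j,\qquad h_u(v)=\eta^{1/\beta}\langle u,v\rangle/N\quad\big(v\in\{-1,1\}^N\big).$$

Let $\mathcal G=\{h_u:u\in[-1,1]^N\}$, which is convex.

Sample points in the first part contribute at most $\eta\sum_j\mathbb E|S_j|\le\eta\sqrt{Nm}\le\sqrt{2m}$ to the Rademacher mean. Sample points $v_i$ in the second part contribute at most $N^{-1}\sum_j\mathbb E|\sum_i\sigma_iv_{ij}|\le\sqrt m$. So $\mathcal G$ is $3$-regular.

To check Assumption 3, let $u\in[-2,2]^N$ and $q=\|u\|/\sqrt N\le2$, so that $\|h_u\|_Q=\eta q$. Then

$$|h_u(v)|\le\eta^{1/\beta}q\le2(\eta q)^{1/\beta},\qquad |h_u(j)|^\beta\le(2\eta)^{\beta-1}\sqrt N\,\eta q\le2^\beta\eta q .$$

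The last step uses $\eta^{\beta-1}\sqrt N\le\sqrt2\,\eta^{\beta-k}\le\sqrt2$.

Given an estimator $\hat f$, let $h_{\hat u}\in\mathcal G$ be closest to it in sup norm. Maximizing over $v$ gives

$$2\|\hat f-h_u\|_\infty\ge\|h_{\hat u}-h_u\|_\infty\ge\eta^{1/\beta}U,\qquad U:=\|\hat u-u\|_1/N\in[0,2].$$

If two vectors in $[-1,1]^N$ differ in one coordinate, (7) bounds their divergence by $8n\eta^2/N\le8n\eta^{2k}\le1/32$. Their total variation distance is then at most $1/8$.

Draw $u$ uniformly from $\{-1,1\}^N$. Since $|\hat u_j-1|+|\hat u_j+1|\ge2$, we get $\mathbb E|\hat u_j-u_j|\ge7/8$ for every $j$. Any variable in $[0,2]$ with mean at least $1/3$ is at least $1/6$ with probability at least $1/12$. Applying this to $U$ proves (iii).

**Part (iv).** Keep the class from (iii), and let the true vector be $u=(-1,\dots,-1)$. If point $j$ is observed with mean response $\bar Y_j$, least squares sets $\hat u_j$ equal to $\bar Y_j/\eta$ clipped to $[-1,1]$.

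Let $E_j$ be the event that $j$ is observed and $\bar Y_j\ge0$. If $u_j$ were replaced by $0$, symmetry would give $E_j$ probability at least $\frac12(1-(1-1/N)^n)$. This tends to $1/2$, because $N=O(\sqrt n)$. By the total variation bound in (iii), $E_j$ has true probability at least $1/3$ for large $n$.

On $E_j$ we have $\hat u_j-u_j\ge1$, so $\mathbb EU\ge1/3$. All the differences $\hat u_j-u_j$ are nonnegative. The error at the fixed point $v=(1,\dots,1)$ is therefore exactly $\eta^{1/\beta}U$, and we conclude as in (iii).

**Part (v).** Put $\eta=\frac14n^{-1/4}$, $N=\lceil\eta^{-2}\rceil$ and $M=\lceil e^{N/32}\rceil$. Let $\mathcal A=\{0,1,\dots,N\}$, with $Q$ uniform on $\{1,\dots,N\}$. Draw independent uniform sign vectors $u^{b,l}\in\{-1,1\}^N$ for $b\in\{0,1\}$ and $l\le M$. Let $\mathcal G$ consist of $0$ and the functions

$$h_{b,l}(0)=b\,\eta^{1/\beta},\qquad h_{b,l}(j)=\eta u_j^{b,l}\quad(j\ge1).$$

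The Rademacher mean is at most $\eta\sqrt{Nm}+\sqrt m\le3\sqrt m$.

By Hoeffding's inequality, all pairs of sign vectors differ in at least $N/4$ coordinates, except with probability at most $2M^2e^{-N/8}\to0$. In that case, distinct members of $\mathcal G$ are at least $\eta$ apart in $L^2(Q)$ and at most $2\eta^{1/\beta}$ apart in sup norm. So Assumption 2 holds with $K=2$.

The likelihood ratio of a sign vector $u$ against $\mathbb P_0$ is $\ell_u=\prod_i(1+\eta u_{A_i}Y_i)$. It satisfies

$$\mathbb E_0\ell_u^2=(1+\eta^2)^n\le e^{N/256}.$$

Put $\bar\ell_b=M^{-1}\sum_l\ell_{u^{b,l}}$. For fixed data, the $2M$ ratios are i.i.d. over the draw of the vectors. Averaging over that draw therefore gives

$$\mathbb E\,\mathbb E_0(\bar\ell_0-\bar\ell_1)^2\le2e^{N/256}/M\to0 .$$

For large $n$, some choice of vectors thus satisfies Assumption 2 and puts the two mixtures within total variation distance $1/2$. Their values of $f(0)$ differ by $\eta^{1/\beta}$, so Le Cam's bound proves (v). ∎

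### A.4 Proof of Theorem 3

Since $\rho(a,b)\le\kappa\|a-b\|$, the treatment is finite-dimensional. As in the proof of Theorem 1(ii), the upper bounds follow from uniform bounds on $\omega(\varepsilon)$ and $\omega'(\varepsilon)$ at $\varepsilon\asymp\sqrt{\log n/n}$.

Let $f:[0,1]^{d_A}\to[-2,2]$ be $2\kappa$-Lipschitz, with Lebesgue norm $\|f\|_{L^2}$. Averaging over a cube of side $r\le1$ gives $\|f\|_\infty\le Cr+r^{-d_A/2}\|f\|_{L^2}$. Optimizing over $r$ yields

$$\|f\|_\infty\le C\|f\|_{L^2}^{2/(d_A+2)}.\tag{8}$$

The density of $A$ is at least $p_0$, so $\omega'(\varepsilon)\le C\varepsilon^{2/(d_A+2)}$. It remains to bound $\omega$. Let $f\in\operatorname{conv}(\mathcal H-\mathcal H)$ satisfy $\|f\|_P\le\varepsilon$.

**Part (i).** Fix $(a,x)$. For $j\ge0$, let $m_j$ be the uniform law on a dyadic cube of side $2^{-j}$ containing $a$. Put $\alpha_0=m_0$ and $\alpha_j=m_j-m_{j-1}$. Define $\xi_k$ in the same way at $x$.

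Features satisfy $|\alpha_j\phi|\le C2^{-j}$ and $|\xi_k\psi|\le C2^{-k}$. The function $f$ is a finite combination of feature products whose absolute coefficients sum to at most $2$. Hence

$$f(a,x)=\sum_{j,k\ge0}(\alpha_j\otimes\xi_k)f,\qquad |(\alpha_j\otimes\xi_k)f|\le C\min\big(2^{-j-k},\ 2^{(jd_A+kd_X)/2}\varepsilon\big).$$

The second entry of the minimum comes from the Cauchy–Schwarz inequality and $p\ge p_0$.

The bound is symmetric in the two variables, so assume $d=d_A\ge d_X$. For $y,z>0$, splitting the sum where the two terms cross gives

$$\sum_j\min\big(y2^{-j},z2^{jd/2}\big)\le Cy^{d/(d+2)}z^{2/(d+2)}.$$

Consequently,

$$|f(a,x)|\le C\sum_{k\ge0}\min\big(2^{-k},\ 2^{-k(d-d_X)/(d+2)}\varepsilon^{2/(d+2)}\big).$$

This is at most $C\varepsilon^{2/(d+2)}$ if $d>d_X$, and at most $C\varepsilon^{2/(d+2)}\log(e+1/\varepsilon)$ if $d=d_X$. Since $L$ is a probability measure, the same bounds hold for $\omega(\varepsilon)$.

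**Part (ii).** For all four parameters, $\nu$ has density at most $p_1/p_0$. The function $\bar f(a)=\int f(a,x)\,\nu(dx)$ is $2\kappa$-Lipschitz, and Jensen's inequality gives $\|\bar f\|_{L^2}^2\le p_1p_0^{-2}\varepsilon^2$. By (8), $|Lf|\le\|\bar f\|_\infty\le C\varepsilon^{2/(d_A+2)}$.

**Part (iii).** XG's networks have no bias units, so we first build a bump without them. Work on $[0,1]^m$, where $m$ is $d_A$ or $d_X$. For $s\in[1/4,1/2]$ and small $r>0$, put

$$\ell(z)=z_1/s,\qquad b(z)=\Big(rz_1-\sum_{i\ge2}z_i\Big)_+ .$$

Since $0\le b\le\ell$,

$$q_s:=2\operatorname{ramp}(\ell)-\operatorname{ramp}(\ell+b)-\operatorname{ramp}(\ell-b)=\big(b-|\ell-1|\big)_+ .$$

The functions $\ell$ and $\ell\pm b$ are nonnegative two-layer networks of width two with bounded weights. Further layers can pass them on unchanged. Thus $q_s/4$ is an absolutely convex combination of three features.

The bump $q_s$ is Lipschitz uniformly in $r$ and $s$, and it takes values in $[0,r]$. It vanishes unless $|z_1-s|<r$ and $z_i<r$ for all $i\ge2$. With $e_1$ the first coordinate vector,

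$$q_s(se_1)\ge r/4,\qquad\int q_s\le2r^{m+1},\qquad\int q_s^2\le2r^{m+2}.$$

Choose $N\ge1/(8r)$ points $s_j\in[1/4,1/2]$ spaced $2r$ apart. We take $Y\in\{-1,1\}$, so that (7) applies with design law $P$.

*The bound in $d_A$.* Let $p\equiv1$ and $g_j(a,x)=q_{s_j}(a)x_1/4$, which lies in $\mathcal H$. Both back-door curves equal $q_{s_j}(a)/8$, so they are separated by at least $r/32$. The divergences from $g=0$ are at most $Cnr^{d_A+2}$. Fano's bound applies with $r=c_0(\log n/n)^{1/(d_A+2)}$ and $c_0$ small.

*The bounds in $d_X$.* Let $A$ be uniform, and put $\pi(a)=(1/2-a_1)_+$. Given $A=a$, with probability $\pi(a)$ draw $X$ uniformly from the small cube

$$(1/4+a_1)e_1+[0,r^2]^{d_X}.$$

Otherwise draw $X$ uniformly from $\mathcal X$. Then $p\ge1/2$. For each feature $\psi$, the function $a\mapsto\nu_a\psi$ depends only on $a_1$, and its Lipschitz constant is bounded independently of $r$. It therefore belongs to $\mathcal H'$. This class is regular by Dudley's entropy bound, since its sup-norm entropy at scale $\eta$ is $O(1/\eta)$.

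Put

$$g_j(a,x)=(2a_1-1)_+\,q_{s_j}(x)/12 .$$

This lies in $\mathcal H$, because $(2a_1-1)_+=2\operatorname{ramp}(a_1)-\operatorname{ramp}(2a_1)$. It is supported where $p=1$, so its divergence from $g=0$ is at most $Cnr^{d_X+2}$.

Evaluate the ATT at $a=e_1$ and $a'=(s_j-1/4)e_1$, where $\pi(a')\ge1/4$. For small $r$, on the corresponding small cube we have $q_{s_j}\ge r/8$ and $q_{s_l}=0$ for $l\ne j$. The ATT values under $g_j$ and $g_l$ therefore differ by at least

$$\tfrac1{12}\big(r/32-2r^{d_X+1}\big)\ge cr .$$

Fano's bound applies with $r=c_0(\log n/n)^{1/(d_X+2)}$.

For the ATE, place the small cube at $s_1e_1+[0,r^2]^{d_X}$ for every $a$. It then has $P_X$-mass at least $\int\pi=1/8$. The values of $\theta_{\rm ATE}(e_1)$ under $g_1$ and under $g=0$ differ by at least $cr$. Le Cam's bound with $r=c_0n^{-1/(d_X+2)}$ completes the proof. ∎
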